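# On Convergence of Continuous-Time Distributed Self-Appraisal Models with Non-Monotone Responses and a Common Left Eigenvector

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the continuous-time distributed self-appraisal model in which every individual has her own Lipschitz response function, not necessarily monotone, and the time-varying relative interaction matrices share a positive left eigenvector. We prove that every trajectory converges if the network is jointly connected, with accumulated link weights bounded below, over successive intervals whose lengths satisfy $\sum_k 1/T_k=\infty$. An example shows that convergence can fail for every sequence of lengths with a finite sum. For continuously differentiable responses, and with nonzero diagonal weights allowed, we give a necessary and sufficient condition for convergence under arbitrary time variation preserving the eigenvector. The standard quadratic response meets this condition. This proves a conjecture of Xia, Liu, Başar and Sun without its connectivity and dwell-time assumptions.

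## I. Introduction

The DeGroot model [1] describes how a group pools its opinions when the self-confidence of each member is fixed. The DeGroot-Friedkin model [2] lets self-confidence evolve over a sequence of issues through reflected appraisal. It has been analyzed on switching networks [3], [4] and with individual traits such as humility and arrogance [5]. A single-timescale version has been analyzed on fixed networks [6].

A continuous-time distributed counterpart was introduced by Chen, Liu, Belabbas, Xu and Başar [7]. In it, an individual with self-appraisal $s$ passes appraisal to her neighbors at the rate $s(1-s)$. Convergence was proved in [7] for fixed rooted networks without dominant neighbors. The same paper pointed to the wider class in which individual $i$ uses an arbitrary nonnegative rate $g_i(s)$ vanishing at $0$ and $1$. We call $g_i$ her *response function*.

Xia, Liu, Başar and Sun [8] studied the quadratic model on switching networks. They proved exponential convergence for doubly stochastic matrices under uniform connectivity and dwell-time bounds. They conjectured that, for convergence, double stochasticity can be replaced by a common left eigenvector. They also noted that they saw no way to apply the theory of cut-balanced consensus [9], which gives convergence of linear systems with no connectivity assumption.

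The obstacle is that the response function is not monotone. An individual who gives away appraisal may then give it away faster, and there may be curves of equilibria along which the state can drift. The same difficulty is known in models of phase transitions [10], [11]. In the present language, Pego [12] and Park and Pego [13] proved convergence for a fixed all-to-all network with rank-one weights, by studying the flow near a curve of equilibria. Park and Pego also showed that convergence can fail for infinite populations.

This paper treats the whole class proposed in [7] on time-varying directed networks with a common positive left eigenvector. There are three contributions.

First, for arbitrary Lipschitz responses, the largest and the smallest normalized response always converge. Consequently the state converges under a weak connectivity condition, which is sharp in the lengths of the connectivity intervals.

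Second, for $C^1$ responses and matrices that may have nonzero diagonals, we determine exactly when every trajectory converges under every such time variation.

Third, for the quadratic model we prove convergence with no connectivity assumption, and we identify the limit when the persistent graph is connected. This settles the conjecture of [8].

Our Lyapunov functions are network versions of those of Novick-Cohen and Pego [11]. The step that we believe to be new is that, for almost every threshold, the corresponding function takes only finitely many values on the states lying below that threshold. This replaces the local analysis of [12], [13] and is unaffected by switching.

Section II describes the model, and Section III gives a non-convergent example. Section IV states the results, which are proved in Section V and discussed in Section VI. Section VII concludes.

### A. Notations

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. The unit simplex in $\mathbb R^n$ is $\Delta_n$, its vertices are $e_1,\dots,e_n$, and $\mathbf 1$ is the vector of ones. Vector inequalities are entrywise, $\|\cdot\|$ is the Euclidean norm, and $s^+=\max\{s,0\}$. The indicator of a condition is $1\{\cdot\}$. "Stochastic" means row-stochastic. Solutions are absolutely continuous, and relations involving time derivatives hold almost everywhere.

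## II. The Model

Individual $i$ has a self-appraisal $x_i(t)$ and assigns the weight $c_{ij}(t)$ to individual $j$. The relative interaction matrix $C(t)=[c_{ij}(t)]$ is stochastic and measurable in $t\ge0$. The model is

$$\dot x_i=-g_i(x_i)+\sum_{j=1}^n c_{ji}(t)\,g_j(x_j),\qquad x(0)\in\Delta_n. \tag{1}$$

We write $g(x)$ for the vector with entries $g_i(x_i)$. The *quadratic model* of [7], [8] is the case $g_i(s)=s(1-s)$ for all $i$.

The network is *$\delta$-connected* on an interval $I$ if the pairs $\{i,j\}$ with

$$\int_I\big(c_{ij}(t)+c_{ji}(t)\big)\,dt\ge\delta$$

form a connected undirected graph on $\mathcal V$. The *persistent graph* consists of the pairs for which this integral over $[0,\infty)$ is infinite.

**Remark 1.** In [7], [8] the diagonal of $C(t)$ is zero. We allow $c_{ii}(t)>0$, so that an individual can be partly or fully inactive. All our sufficient conditions for convergence therefore cover the zero-diagonal case.

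## III. A Motivating Example

For linear responses and doubly stochastic matrices, every trajectory converges [9]. The following example shows that this fails for non-monotone responses, even with a connected persistent graph. As in the infinite-dimensional examples of [13], small perturbations produce a large drift along a curve of equilibria.

Let $n=4$. Take smooth responses, positive on $(0,1)$ and zero at $0$ and $1$, such that

$$g_1(s)=s\ \text{ on }[0.1,0.2],\qquad g_2(s)=0.4-s\ \text{ on }[0.2,0.3],$$

$$g_3(s)=0.2\ \text{ and }\ g_4(s)=0.1\ \text{ on }[0.2,0.4].$$

Let $x(0)=[0.15,\,0.25,\,0.3,\,0.3]^\top$, and put $v=x_1$ and $w=0.4-x_2$. Let $C_{1j}$ be the permutation matrix that exchanges $1$ and $j$. While the state stays in the above ranges, (1) gives

$$\begin{aligned}
C_{12}:&\quad \dot v=\dot w=w-v,\\
C_{13}:&\quad \dot v=0.2-v,\quad \dot w=0,\\
C_{14}:&\quad \dot v=0.1-v,\quad \dot w=0.
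\end{aligned}$$

For $0<\epsilon\le0.01$, consider the following cycle, which starts and ends at $v=w=0.15$.

| Matrix | $(v,w)$ at the end of the step | Duration |
|---|---|---|
| $C_{14}$ | $(0.15-\epsilon,\ 0.15)$ | at most $\ln(5/4)$ |
| $C_{12}$ | $(0.2-4\epsilon,\ 0.2-3\epsilon)$ | $0.05/\epsilon-3$ |
| $C_{13}$ | $(0.2-2\epsilon,\ 0.2-3\epsilon)$ | $\ln2$ |
| $C_{12}$ | $(0.1+4\epsilon,\ 0.1+3\epsilon)$ | $0.1/\epsilon-6$ |
| $C_{14}$ | $(0.1+2\epsilon,\ 0.1+3\epsilon)$ | $\ln2$ |
| $C_{12}$ | $(0.15-\epsilon,\ 0.15)$ | $0.05/\epsilon-3$ |
| $C_{13}$ | $(0.15,\ 0.15)$ | at most $\ln(6/5)$ |

The cycle lasts less than $1/(5\epsilon)$. The network is $1$-connected on it, since $2\ln2>1$. During the cycle $x_3$ falls by $3\epsilon$ and $x_4$ rises by $3\epsilon$.

Now divide $[0,\infty)$ into consecutive intervals of any lengths $T_k>0$ with $\sum_k1/T_k<\infty$. Set $\epsilon_k=1/(5T_k)$, and choose $k_0$ with $\sum_{k\ge k_0}\epsilon_k\le0.01$. For each $k\ge k_0$, run the cycle with $\epsilon=\epsilon_k$ in the $k$th interval. At all other times let $C(t)$ be the identity.

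Then $x_3$ and $x_4$ stay in $[0.27,0.33]$, so the computation remains valid. The matrices are doubly stochastic, and the network is $1$-connected on every interval with $k\ge k_0$. Nevertheless,

$$\liminf_{t\to\infty}x_1(t)=0.1,\qquad \limsup_{t\to\infty}x_1(t)=0.2.$$

The example can also be realized with zero diagonals and $n=8$. Replace each $i$ by twins $i,i'$ with a smooth response equal to $g_i(2s)/2$ on $[0,1/4]$. Use the weights $\tilde c_{ij}=\tilde c_{i'j'}=c_{ij}$ for $i\ne j$ and $\tilde c_{ii'}=\tilde c_{i'i}=c_{ii}$, with all others zero. Then $\tilde x_i=\tilde x_{i'}=x_i/2$ is a solution, and double stochasticity and $1$-connectivity are preserved.

## IV. Main Results

We use three assumptions.

**Assumption 1.** Each $g_i:[0,1]\to[0,\infty)$ satisfies $g_i(0)=0$ and is Lipschitz with constant $L>0$.

**Assumption 2.** There is a vector $\pi\in\Delta_n$, $\pi>0$, such that $\pi^\top C(t)=\pi^\top$ for all $t$.

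**Assumption 3.** There are non-overlapping compact intervals $I_k$ of lengths $T_k$, with left endpoints tending to infinity, and numbers $\delta_k>0$, such that the network is $\delta_k$-connected on $I_k$ and

$$\sum_k\frac1{\delta_k^{-1}+T_k}=\infty. \tag{2}$$

Let $\underline\pi=\min_i\pi_i$ and $p_i=g_i/\pi_i$. We call $u_i(t)=p_i(x_i(t))$ the *level* of individual $i$, and set

$$h(t)=\max_iu_i(t),\qquad l(t)=\min_iu_i(t),\qquad V(t)=h(t)-l(t).$$

In general, none of these three functions is monotone.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $x(t)$ be any solution of (1).*

*(a) The functions $h(t)$ and $l(t)$ converge as $t\to\infty$.*

*(b) If Assumption 3 also holds, then $x(t)$ converges to a point $x^*\in\Delta_n$ with $g(x^*)=\theta^*\pi$ for some $\theta^*\ge0$.*

*(c) Suppose that the $g_i$ are $C^1$ and that, for some $\delta,T>0$, the network is $\delta$-connected on every interval $[kT,(k+1)T]$. If the limit $x^*$ satisfies*

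$$\kappa:=\min_{\mathbf 1^\top z=0,\ \|z\|=1}\ \max_{i,j}\big|p_i'(x_i^*)z_i-p_j'(x_j^*)z_j\big|>0,$$

*then $\|x(t)-x^*\|=O(e^{-\lambda t})$, where*

$$\lambda=\frac{\underline\pi^2\kappa^2}{16\,nLT\,(\delta^{-1}+4L^2T)}. \tag{3}$$

*For given $C^1$ responses and almost every $\pi$, one has $\kappa>0$ at every possible limit with $\theta^*>0$.*

**Remark 2.** If $\delta_k=\delta$ is constant, then $T_k\ge\delta/2$, and (2) is equivalent to $\sum_k1/T_k=\infty$. Section III gives a counterexample for every sequence of lengths that violates this condition. For instance, lengths $T_k=k\ln k$ guarantee convergence for all responses in Assumption 1, whereas $T_k=k(\ln k)^2$ do not.

We next remove all connectivity. In Section III, individuals 1 and 2 can change their common level while their total appraisal stays fixed. One other individual lies above them and one lies below. The following definition describes this situation in general.

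**Definition 1.** A *sliding configuration* for $(g,\pi)$ consists of a nonempty set $S\subset\mathcal V$, a nonempty open interval $J$, $C^1$ functions $\xi_i:J\to(0,1)$ for $i\in S$, and numbers $y_j\ge0$ for $j\notin S$, such that:

- (S1) $p_i(\xi_i(\theta))=\theta$ for all $i\in S$ and $\theta\in J$;
- (S2) $\sum_{i\in S}\xi_i(\theta)+\sum_{j\notin S}y_j=1$ for all $\theta\in J$;
- (S3) there are $j_1,j_2\notin S$ with $p_{j_1}(y_{j_1})>\sup J$ and $p_{j_2}(y_{j_2})<\inf J$.

**Theorem 2.** *Suppose that the $g_i$ are $C^1$ and satisfy Assumption 1, and fix $\pi\in\Delta_n$ with $\pi>0$. The following are equivalent.*

*(i) For every measurable stochastic $C(t)$ with $\pi^\top C(t)=\pi^\top$, nonzero diagonal entries being allowed, every solution of (1) converges.*

*(ii) The pair $(g,\pi)$ has no sliding configuration.*

Conditions (S1) and (S2) force $S$ to contain both an increasing and a decreasing $\xi_i$. Hence (ii) holds whenever $n\le3$, and whenever all responses are nondecreasing. It also holds for the quadratic model.

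**Theorem 3.** *Consider the quadratic model with $n\ge3$, and suppose that Assumption 2 holds.*

*(a) Every solution converges.*

*(b) If the persistent graph is connected, all solutions starting in $\Delta_n\setminus\{e_1,\dots,e_n\}$ have the same limit. If $\max_i\pi_i<1/2$, it is the unique positive $x^*\in\Delta_n$ for which $x_i^*(1-x_i^*)/\pi_i$ is independent of $i$. If $\pi_k\ge1/2$ for some $k$, it is $e_k$.*

*(c) If the persistent graph is not connected, there are two positive initial states with different limits.*

**Remark 3.** The conjecture in [8] assumes that dwell times lie in $[\underline\tau_D,\bar\tau_D]$ and that any $B$ consecutive graphs have a strongly connected union. The average of $B$ consecutive matrices is then irreducible, so a common left eigenvector for the eigenvalue one is positive up to scaling. The conjecture thus follows from Theorem 3(a).

## V. Analysis

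We first check that the model is well posed.

**Lemma 1.** *Under Assumption 1, system (1) has a unique solution, and it remains in $\Delta_n$.*

*Proof.* Extend each $g_i$ continuously by constants outside $[0,1]$. The vector field is then globally Lipschitz in $x$, so there is a unique global solution. Since $C(t)$ is stochastic, $\mathbf 1^\top\dot x=0$. Whenever $x_i<0$ we have $g_i(x_i)=0$, and hence $\dot x_i\ge0$. Thus no entry becomes negative. ∎

From now on Assumptions 1 and 2 are in force. Put $a_{ij}(t)=\pi_ic_{ij}(t)$. Then

$$\sum_ja_{ij}=\sum_ja_{ji}=\pi_i,\qquad \dot x_i=\sum_ja_{ji}(u_j-u_i). \tag{4}$$

Lemmas 2–5 use only (4), the Lipschitz bound $L/\pi_i$ for $p_i$, and the fact that $x(t)\in[0,1]^n$.

For a threshold $\theta\in\mathbb R$, let $d_i=u_i-\theta$ and $P(t)=\{i:d_i(t)>0\}$. By (4),

$$\dot x_i=\sum_j\big(a_{ji}d_j-a_{ij}d_i\big). \tag{5}$$

Following [11], define the continuous function

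$$H_\theta(x)=\sum_{i=1}^n\int_0^{x_i}1\{p_i(s)>\theta\}\,ds.$$

**Lemma 2.** *For every $\theta$, one has $\frac{d}{dt}H_\theta(x(t))=-D_\theta(t)$, where*

$$D_\theta=\sum_{i\in P}\sum_{j\notin P}\big(a_{ij}|d_i|+a_{ji}|d_j|\big)\ge0. \tag{6}$$

*In particular, $\int_0^\infty D_\theta\,dt\le n$.*

*Proof.* For continuous $\phi$, the chain rule gives

$$\int_{x_i(t')}^{x_i(t'')}\phi(s)\,ds=\int_{t'}^{t''}\phi(x_i)\,\dot x_i\,dt.$$

Take $\phi=\min\{1,m(p_i-\theta)^+\}$ and let $m\to\infty$. By dominated convergence, $\frac d{dt}H_\theta=\sum_{i\in P}\dot x_i$. When (5) is summed over $i\in P$, the terms with $j\in P$ cancel. The remaining terms have $d_i>0\ge d_j$, which gives (6). The last claim follows from $0\le H_\theta\le n$. ∎

The next lemma is the main step. It is an eventual form of the maximum principle.

**Lemma 3.** *Suppose that each set $p_i^{-1}(\theta)$ is finite. If $h(t)\le\theta$ for arbitrarily large $t$, then $h(t)\le\theta$ for all sufficiently large $t$. The same holds for the inequality $l(t)\ge\theta$.*

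*Proof.* *Step 1.* The set $\{s\in[0,1]:p_i(s)>\theta\}$ has finitely many components, each an interval. If $p_i(x_i)\le\theta$, then $x_i$ lies in none of them. In that case the $i$th term of $H_\theta(x)$ is the total length of the components to the left of $x_i$, and it has finitely many possible values.

Hence $H_\theta(x(t))$ takes finitely many values on the unbounded set $\mathcal T=\{t:h(t)\le\theta\}$. Choose $t_1\in\mathcal T$ at which the least of them is attained. Since $H_\theta(x(t))$ is nonincreasing and $\mathcal T$ is unbounded, it is constant on $[t_1,\infty)$. By Lemma 2, $D_\theta=0$ almost everywhere on $[t_1,\infty)$.

*Step 2.* For almost every $t\ge t_1$, (6) now gives $a_{ji}d_j=0$ whenever $i\in P$ and $j\notin P$. By (5),

$$|\dot x_i|\le\sum_{j\in P}a_{ji}d_j+\pi_id_i,\qquad i\in P.$$

The function $Y=\sum_i\pi_id_i^+$ is absolutely continuous, and

$$\dot Y=\sum_{i\in P}\pi_i\dot u_i\le L\sum_{i\in P}|\dot x_i|\le2LY.$$

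Since $Y(t_1)=0$, Grönwall's inequality gives $Y=0$ on $[t_1,\infty)$. This is the first claim.

For the second claim, replace $x$ by $\mathbf 1-x$ and $p_i(s)$ by $-p_i(1-s)$. This preserves (4) and changes the sign of every level. ∎

A response function may be constant on an interval, so passing from levels to states needs an argument.

**Lemma 4.** *If $u_i(t)$ converges, then so does $x_i(t)$.*

*Proof.* Let $u_i(t)\to\theta$, and suppose that $\liminf x_i<\alpha<\beta<\limsup x_i$. Every point of $[\alpha,\beta]$ is visited at arbitrarily large times, so $p_i=\theta$ on $[\alpha,\beta]$. While $x_i\in[\alpha,\beta]$ we have $d_i=0$, and (5) and (6) give

$$\dot x_i\le\sum_{j\in P}a_{ji}d_j\le D_\theta.$$

Each upward passage through $[\alpha,\beta]$ therefore contributes at least $\beta-\alpha$ to $\int D_\theta\,dt$. There are infinitely many passages, which contradicts Lemma 2. ∎

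To use connectivity, we introduce the bounded function

$$E(x)=\sum_{i=1}^n\int_0^{x_i}p_i(s)\,ds.$$

By (4),

$$\frac d{dt}E(x(t))=\sum_iu_i\dot x_i=-\frac12\sum_{i,j}a_{ij}(u_i-u_j)^2. \tag{7}$$

**Lemma 5.** *If the network is $\delta$-connected on an interval $I=[t',t'']$ of length $T$, then for all $t\in I$,*

$$V(t)^2\le K(\delta,T)\big(E(x(t'))-E(x(t''))\big),\qquad K(\delta,T)=\frac{4n}{\underline\pi}\big(\delta^{-1}+4L^2T\big).$$

*Proof.* Let $Q_{ij}=\int_Ia_{ij}(u_i-u_j)^2dt$, $Q_i=\sum_jQ_{ji}$ and $Q=\sum_iQ_i$. By (7), $Q=2\big(E(x(t'))-E(x(t''))\big)$.

By (4) and the Cauchy–Schwarz inequality, the oscillation of $u_i$ on $I$ is at most

$$\frac L{\pi_i}\int_I\sum_ja_{ji}|u_j-u_i|\,dt\le\frac L{\pi_i}\sqrt{\pi_iTQ_i}\le L\sqrt{TQ_i/\underline\pi}.$$

For each edge $\{i,j\}$ of the connected graph, $\int_I(a_{ij}+a_{ji})\,dt\ge\underline\pi\delta$. Therefore

$$\min_I|u_i-u_j|\le\sqrt{(Q_{ij}+Q_{ji})/(\underline\pi\delta)}.$$

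Fix $t\in I$, and join an individual of highest level to one of lowest level by a simple path. Bound $|u_i(t)-u_j(t)|$ on each edge by this minimum plus the two oscillations. Summing along the path and applying Cauchy–Schwarz again yields

$$V(t)\le\sqrt{nQ/\underline\pi}\,\big(\delta^{-1/2}+2L\sqrt T\big).$$

Squaring gives the claim. ∎

***Proof of Theorem 1.*** (a) By Banach's indicatrix theorem [14], for a continuous function on $[0,1]$ the integral over $\theta$ of the number of preimages of $\theta$ equals the total variation. Each $p_i$ is Lipschitz, so Lemma 3 applies to almost every $\theta$. If $\liminf h<\limsup h$, we could choose such a $\theta$ strictly between the two, contradicting Lemma 3. The same argument applies to $l$.

(b) By (a), $V(t)$ has a limit $V_\infty$. If $V_\infty>0$, Lemma 5 shows that for all large $k$ the function $E$ decreases on $I_k$ by at least $V_\infty^2/(2K(\delta_k,T_k))$. By (2) these amounts have an infinite sum, whereas $E(x(t))$ is bounded and nonincreasing. Hence $V_\infty=0$, and all levels converge to the common limit $\theta^*$ of $h$ and $l$. By Lemma 4, $x(t)$ converges to some $x^*$, and $g(x^*)=\theta^*\pi$ by continuity.

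(c) Expanding $p_i$ to first order at $x_i^*$ gives

$$V(t)\ge\frac\kappa2\|x(t)-x^*\|$$

for large $t$. Since $\mathbf 1^\top(x(t)-x^*)=0$,

$$0\le E(x(t))-E(x^*)=\sum_i\int_{x_i^*}^{x_i(t)}\big(p_i(s)-\theta^*\big)ds\le\frac L{2\underline\pi}\|x(t)-x^*\|^2.$$

Write $E_k=E(x(kT))-E(x^*)$ and $K=K(\delta,T)$. For large $k$, these bounds and Lemma 5 give

$$E_k\le\frac{2LK}{\underline\pi\kappa^2}(E_k-E_{k+1})=\frac{E_k-E_{k+1}}{2\lambda T}.$$

Thus $E_{k+1}\le e^{-2\lambda T}E_k$. Also $\|x(t)-x^*\|^2\le4KE_k/\kappa^2$ on $[kT,(k+1)T]$, which proves the rate.

Finally, consider the $C^1$ map $G(x)=g(x)/\mathbf 1^\top g(x)$ on $\{x\in\Delta_n:g(x)>0\}$. This set is open in the relative interior of $\Delta_n$, because $g_i(0)=0$. If $\theta^*>0$, then $G(x^*)=\pi$. For $\mathbf 1^\top z=0$, the equation $DG(x^*)z=0$ holds exactly when the numbers $p_i'(x_i^*)z_i$ are all equal. So $\kappa=0$ makes $\pi$ a critical value of $G$. By Sard's theorem, the critical values of a $C^1$ map between manifolds of equal dimension form a null set. ∎

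For Theorem 2 we need to know that a transfer from higher to lower levels can be produced by some network.

**Lemma 6.** *Let $\chi:[0,1]\to\Delta_n$ be $C^1$, and let $\mathcal D,\mathcal R\subset\mathcal V$ be disjoint and nonempty. Suppose that, throughout $[0,1]$,*

- *$\chi_i'<0$ for $i\in\mathcal D$, $\chi_j'>0$ for $j\in\mathcal R$, and all other entries are constant;*
- *$p_i(\chi_i)>p_j(\chi_j)$ for all $i\in\mathcal D$ and $j\in\mathcal R$.*

*Then for some $\tau\ge1$, the curve $x(t)=\chi(t/\tau)$ solves (1) on $[0,\tau]$ with a continuous stochastic $C(t)$ satisfying $\pi^\top C(t)=\pi^\top$.*

*Proof.* Let $\sigma=\sum_{j\in\mathcal R}\chi_j'=\sum_{i\in\mathcal D}|\chi_i'|$. For $i\in\mathcal D$ and $j\in\mathcal R$, set

$$b_{ij}=b_{ji}=\frac{|\chi_i'|\,\chi_j'}{\sigma\,\big(p_i(\chi_i)-p_j(\chi_j)\big)},$$

and let all other $b_{ij}$ be zero. These functions are continuous and nonnegative, and $\chi_i'=\sum_jb_{ji}\big(p_j(\chi_j)-p_i(\chi_i)\big)$ for every $i$.

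Choose $\tau\ge1$ with $\sum_jb_{ij}\le\tau\pi_i$ on $[0,1]$ for all $i$. Put $c_{ij}(t)=b_{ij}(t/\tau)/(\tau\pi_i)$ for $j\ne i$, and $c_{ii}=1-\sum_{j\ne i}c_{ij}$. Then $\pi_ic_{ij}=\pi_jc_{ji}$, so $\pi^\top C=\pi^\top$, and $x(t)$ satisfies (4). ∎

***Proof of Theorem 2.*** *(ii) implies (i).* Suppose that a solution does not converge. We construct a sliding configuration in three steps.

Let $\Omega$ be the set of limit points of $x(t)$, which is compact and connected. Write $p(x)$ for the vector with entries $p_i(x_i)$. By Lemma 4, $p$ is not constant on $\Omega$. By Lemma 2 and Theorem 1(a), each $H_\theta$ is constant on $\Omega$, and so are $\max_ip_i(x_i)$ and $\min_ip_i(x_i)$.

*Step 1: a moving group.* Choose $z\in\Omega$ for which $p(z)$ has the largest number of distinct entries. Denote these entries by $\theta_1>\dots>\theta_r$, and let $S_q=\{i:p_i(z_i)=\theta_q\}$. Take $\eta>0$ smaller than one third of every gap $\theta_q-\theta_{q+1}$, and so small that

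$$N=\{x\in\Omega:\|p(x)-p(z)\|_\infty\le\eta\}\ne\Omega.$$

On $N$, members of different groups $S_q$ have different levels. By the maximality of $r$, the members of each $S_q$ therefore share one level $\vartheta_q(x)$.

Let $\Gamma$ be the connected component of $N$ containing $z$. The boundary bumping theorem [15, Ch. V] states that every component of a nonempty proper closed subset of a compact connected metric space meets the boundary of that subset. Hence $\Gamma$ contains a point with $\|p(x)-p(z)\|_\infty=\eta$, and some $\vartheta_k$ is not constant on $\Gamma$. The highest and lowest levels are constant on $\Omega$, so $1<k<r$. Put $S=S_k$.

*Step 2: its total appraisal is constant.* Let $1\le q<r$ and $\theta=(\theta_q+\theta_{q+1})/2$. The projection of $\Gamma$ on the $i$th coordinate is an interval. On this interval $p_i>\theta$ if $i\in S_1\cup\dots\cup S_q$, and $p_i<\theta$ otherwise. Thus, for $x\in\Gamma$,

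$$0=H_\theta(x)-H_\theta(z)=\sum_{i\in S_1\cup\dots\cup S_q}(x_i-z_i).$$

Taking $q=k-1$ and $q=k$ shows that $\sum_{i\in S}x_i$ equals a constant $m$ on $\Gamma$.

*Step 3: smooth branches.* The set $\vartheta_k(\Gamma)$ is an interval of positive length. By Sard's theorem, its interior contains a value that, for every $i\in S$, is regular for $p_i$ and differs from $p_i(0)$ and $p_i(1)$. On a small open interval $J_0\subset\vartheta_k(\Gamma)$ around this value, the solutions of $p_i(s)=\theta$ form finitely many $C^1$ branches with values in $(0,1)$.

For each choice of one branch $\xi_i$ per $i\in S$, the set $\{\theta\in J_0:\sum_{i\in S}\xi_i(\theta)=m\}$ is closed in $J_0$. By Step 2, these finitely many sets cover $J_0$. One of them therefore contains an open interval $J$.

With $y_j=z_j$ for $j\notin S$, conditions (S1) and (S2) hold. Since $J\subset[\theta_k-\eta,\theta_k+\eta]$, condition (S3) holds with any $j_1\in S_1$ and $j_2\in S_r$.

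*(i) implies (ii).* Given a sliding configuration, we construct a non-convergent solution. By (S1), no $\xi_i'$ vanishes. Split $S$ into $S^+$ and $S^-$ according to the sign of $\xi_i'$. By (S2), $m=\sum_{i\in S}\xi_i$ is constant, so both sets are nonempty.

The function $F=\sum_{i\in S^+}\xi_i$ has a positive derivative. For $v,w\in F(J)$, set

$$x_i=\xi_i(F^{-1}(v))\ \ (i\in S^+),\qquad x_i=\xi_i(F^{-1}(w))\ \ (i\in S^-).$$

Then $S^+$ has total appraisal $v$ and level $F^{-1}(v)$, while $S^-$ has total appraisal $m-w$ and level $F^{-1}(w)$.

Fix $\alpha<\beta$ in $F(J)$. Note that $y_{j_1}>0$ by (S3), and $y_{j_2}<1$ by (S2). We can therefore choose $\epsilon>0$ so small that

- $[\alpha-\epsilon,\beta+\epsilon]\subset F(J)$;
- $p_{j_1}>\sup J$ on $[y_{j_1}-2\epsilon,\,y_{j_1}]\subset[0,1]$;
- $p_{j_2}<\inf J$ on $[y_{j_2},\,y_{j_2}+2\epsilon]\subset[0,1]$.

Start from $v=w=\beta$ and $x_j=y_j$ for $j\notin S$. For $k=1,2,\dots$, put $\epsilon_k=2^{-k}\epsilon$ and perform five transfers, with $(v,w)$ moving linearly in each:

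1. From $j_1$ to $S^+$, until $v=\beta+\epsilon_k$.
2. From $S^+$ to $S^-$, keeping $v-w=\epsilon_k$, until $w=\alpha$.
3. From $S^+$ to $j_2$, until $v=\alpha-\epsilon_k$.
4. From $S^-$ to $S^+$, keeping $w-v=\epsilon_k$, until $w=\beta$.
5. From $j_1$ to $S^+$, until $v=\beta$.

In round $k$, individual $j_1$ loses $2\epsilon_k$ and $j_2$ gains $2\epsilon_k$, so both remain in the above ranges. Every transfer thus goes from strictly higher to strictly lower levels, and Lemma 6 realizes it in time at least one. Concatenation gives a solution on $[0,\infty)$ along which $w$ returns to both $\alpha$ and $\beta$ at arbitrarily large times. ∎

***Proof of Theorem 3.*** Write $f(s)=s(1-s)$.

(a) By Theorem 2, it suffices to exclude a sliding configuration. Suppose that one exists. Its branches are

$$\xi_i(\theta)=\tfrac12\big(1\pm\sqrt{1-4\pi_i\theta}\big),$$

with $1-4\pi_i\theta>0$ on $J$. At least one branch is decreasing. A decreasing branch exceeds $1/2$, so by (S2) there is exactly one, say $\xi_k$. Differentiating (S2) gives

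$$\frac{\pi_k}{\sqrt{1-4\pi_k\theta}}=\sum_{i\in S\setminus\{k\}}\frac{\pi_i}{\sqrt{1-4\pi_i\theta}},\qquad\theta\in J.$$

By analyticity this holds for all $\theta<1/(4\max_{i\in S}\pi_i)$. Comparing values and first derivatives at $\theta=0$ gives

$$\pi_k=\sum_{i\in S\setminus\{k\}}\pi_i,\qquad \pi_k^2=\sum_{i\in S\setminus\{k\}}\pi_i^2.$$

Since $\pi>0$, it follows that $S=\{k,i\}$ with $\pi_i=\pi_k$. Then $\xi_k+\xi_i=1$, so every $y_j$ is zero, contradicting (S3).

(b) Let $x(0)$ not be a vertex, and let $\bar x$ be the limit. By (7), each $(a_{ij}+a_{ji})(u_i-u_j)^2$ is integrable on $[0,\infty)$. The limiting levels therefore agree along persistent edges, so $f(\bar x_i)=\bar\theta\pi_i$ for all $i$ and some $\bar\theta\ge0$. If $\bar\theta=0$, then $\bar x$ is a vertex. Otherwise $\bar x>0$.

*Step 1: the state becomes positive.* Since $\dot x_i\ge-x_i$, a positive entry stays positive. The support of $x(t)$ is thus eventually a fixed set $U$. Vertices are equilibria, so by uniqueness the solution never reaches one. Hence $f(x_j)>0$ for $j\in U$ and large $t$.

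For $i\notin U$, the identity $\dot x_i=0$ then forces $a_{ji}=0$ for all $j\in U$ and almost all large $t$. By (4), the total weights across a cut in the two directions are equal, so $a_{ij}=0$ as well. Since the persistent graph is connected, $U=\mathcal V$.

*Step 2: if $\bar x=e_k$, then $\pi_k\ge1/2$.* Choose $t_1$ with $x(t_1)>0$, and let $0<\theta<l(t_1)$. The set $\{p_i>\theta\}$ is an interval $(\zeta_i,1-\zeta_i)$ containing $x_i(t_1)$, and $\zeta_i/\theta\to\pi_i$ as $\theta\to0$. By Lemma 2,

$$1-2\zeta_k=H_\theta(e_k)\le H_\theta(x(t_1))=1-\sum_i\zeta_i.$$

Thus $\sum_i\zeta_i\le2\zeta_k$. Dividing by $\theta$ and letting $\theta\to0$ gives $1\le2\pi_k$.

*Step 3: positive limits.* The equations $f(x_i)=\bar\theta\pi_i$ also describe the equilibria of the DeGroot-Friedkin model [2]. We verify directly the two facts needed.

If $x\in\Delta_n$ is a positive solution, then $n\ge3$ gives, for every $k$,

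$$f(x_k)=\sum_{j\ne k}x_kx_j<\sum_{j\ne k}f(x_j).$$

Hence $\max_k\pi_k<1/2$.

For uniqueness, suppose that $\pi_1$ is the largest entry of $\pi$. For $j\ge2$, put $r_j=\pi_j/\pi_1\le1$ and $q_j=x_j/(1-x_1)\in(0,1)$. The equation $f(x_j)=r_jf(x_1)$ becomes

$$x_1=\frac{q_j(1-q_j)}{r_j-q_j^2},\qquad 0<q_j<\sqrt{r_j}.$$

The derivative of the right-hand side has numerator $(q_j-r_j)^2+r_j(1-r_j)>0$. So each $q_j$ is a strictly increasing function of $x_1$, and the constraint $\sum_{j\ge2}q_j=1$ has at most one solution.

If $\max_i\pi_i<1/2$, Step 2 excludes all vertices, so $\bar x$ is the unique positive solution. If $\pi_k\ge1/2$, Step 3 excludes positive limits and Step 2 excludes every vertex except $e_k$.

(c) Let $U$ be a component of the persistent graph, and let $M(t)=\sum_{i\in U}x_i(t)$. Then

$$|\dot M|\le\sum_{i\in U}\sum_{j\notin U}(c_{ij}+c_{ji}),$$

and the right-hand side is integrable. Choose $t_1$ so that its integral over $[t_1,\infty)$ is less than $1/8$.

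Vertices are equilibria, and solutions depend continuously on the initial state. A positive initial state close enough to $e_i$ with $i\in U$ therefore has $M(t_1)>7/8$. One close enough to $e_j$ with $j\notin U$ has $M(t_1)<1/8$. The two limits differ. ∎

## VI. Discussions

A common left eigenvector is necessary for convergence in the following sense. Suppose that $C(t)$ switches among finitely many matrices, each active on infinitely many disjoint intervals of length at least $\tau>0$. If $x(t)\to x^*$, integrating (1) over those intervals shows that $C^\top g(x^*)=g(x^*)$ for each of the matrices. So a single trajectory whose limit has $g(x^*)>0$ already implies Assumption 2.

In the setting of [8], the matrices are doubly stochastic and the nonzero weights are at least $\gamma$. Theorem 1(c) then applies to non-vertex initial states, with $T=(B+1)\bar\tau_D$, $\delta=\gamma\underline\tau_D$, $L=1$ and $x^*=\mathbf 1/n$. A unit vector with zero sum has range at least $2/\sqrt n$, so $\kappa\ge2(n-2)/\sqrt n$. For $n\ge3$, (3) gives

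$$\lambda\ge\frac1{36\,n^2\,T\,(\delta^{-1}+4T)}.$$

With the other parameters fixed, the exponent in [8] decays faster than exponentially in $n$. On the other hand, the bound in [8] has an explicit prefactor, and ours does not.

The convergence proofs in Theorem 1(a) and (b) use neither the simplex nor the sign of the responses. After an affine change of variables, they apply to any bounded solution of (4) with locally Lipschitz $p_i$. For example, let $\mu\in\Delta_n$ be positive. The choices $a_{ij}=\mu_i\mu_j$, $x_i=\mu_iv_i$ and $p_i(s)=\phi(s/\mu_i)$ give

$$\dot v_i=-\phi(v_i)+\sum_j\mu_j\phi(v_j),$$

which is the finite-dimensional equation of [12], [13]. Their convergence theorem thus extends to time-varying balanced directed networks satisfying Assumption 3, with a different locally Lipschitz nonlinearity at each node.

The necessity half of Theorem 2 uses inactive individuals. Section III shows that non-convergence also occurs with zero diagonals, but we have not determined the exact criterion within that smaller class.

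## VII. Conclusion

For self-appraisal dynamics with Lipschitz responses and a common positive left eigenvector, the extreme levels always converge. The state converges under a connectivity condition that is sharp in the interval lengths. For $C^1$ responses, with inactive individuals allowed, sliding configurations are the only obstruction to convergence under arbitrary time variation. The quadratic model has none, which proves the conjecture of [8]. Lemma 2 relies on continuous time, and a natural next question is which of these results survive in discrete time.
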